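\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title[Parallel queues and independent servers]{Parallel queues and independent servers: the waiting time of the M/G/$S$ queue up to constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a stable system of $S$ parallel queues under the Join the Shortest Workload policy (equivalently, a FCFS queue with $S$ servers), with Poisson arrivals and i.i.d.\ service times of finite mean. We show that at every level, the tail of the stationary waiting time lies between two explicit multiples of the tail of a Lindley-type supremum built on $S$ independent renewal processes. The two constants do not depend on the service distribution. Their ratio is at most $e\,S!$ at all loads, and is $O(\sqrt S)$ when the spare capacity is $O(\sqrt S)$. An upper bound of this kind is due to Gamarnik and Goldberg. The main novelty is the matching lower bound, whose constant is Erlang's loss probability. We deduce an explicit formula for the mean waiting time, correct up to a factor depending only on $S$, for all service distributions and all stable loads.
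\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
Consider $S$ identical servers, each having its own line. Customers arrive according to a Poisson process, bring independent service times of law $G$, and join the line of least workload. Under this policy, {\em Join the Shortest Workload} (JSW), they wait exactly as long as in the M/G/$S$ queue operated in First Come, First Served (FCFS). Denote by $\rho<S$ the offered load and by $W$ the stationary waiting time.

For one server, $W$ is the supremum of a random walk, and its law is given by the Pollaczek--Khinchine formula. For several servers one has the recursion of Kiefer and Wolfowitz \cite{KW55}. Its monotonicity is well suited to comparisons: Moyal \cite{Moy} uses it to prove that additional servers reduce the waiting time and the total workload on every sample path. Such comparisons do not tell how large $W$ is, and so they leave open how much is gained.

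The answer depends on $G$ in a delicate way. Scheller-Wolf \cite{SW03} and Scheller-Wolf and Vesilo \cite{SWV06} found that the conditions for $W$ to have finite moments change whenever $\rho$ crosses an integer. Foss and Korshunov \cite{FK12} obtained the order of the tail of $W$ for intermediate regularly varying service times and non-integer loads, and Blanchet and Murthy \cite{BM15} treated regularly varying service times for $S=2$ and $\rho=1$. These results concern a fixed distribution and a fixed load. Li and Goldberg \cite{LG} and Hong \cite{Hong} give upper bounds that are uniform in the load and in $S$, under additional assumptions on $G$. On the negative side, Gupta, Harchol-Balter, Dai and Zwart \cite{GHDZ} showed that two moments of $G$ do not determine $\E W$, even up to a constant factor.

The work closest to ours is that of Gamarnik and Goldberg \cite{GG13}. Following an idea that goes back to \cite{Bor65,IW70}, they keep all servers busy with dummy customers. The servers then become independent renewal processes, and the queue is bounded above by the supremum of a process with stationary increments. For Poisson arrivals they also prove a lower bound, in which the supremum stands outside the probability. The ratio between their two bounds is unbounded, already for M/M/1.

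In this paper we show that independent servers give the right order of magnitude for {\em every} service distribution and at {\em every} level. If $Z$ is the waiting time in the system with independent servers and $B(S,\rho)$ is Erlang's loss probability, then
\[
B(S,\rho)\,\P(Z>x)\le \P(W>x)\le \P(Z>x),\qquad x\ge0,
\]
and the upper bound improves when $\rho<1$. This determines the tail of $W$ up to a factor depending only on $S$. We then use the independence of the servers to compute $\E W$, again up to a factor depending only on $S$, in terms of a single-server queue. To our knowledge, no two-sided estimate of the tail or of the mean with this uniformity was known, even for two servers.

The proof perturbs the JSW system in two opposite directions. Rejecting every customer who would occupy the last idle server gives an Erlang loss system. Inserting a customer whenever a server would become idle gives independent servers. In both cases the change in $\P(W>x)$ is an average of the {\em same} non-negative function. This function is unknown, but it can be eliminated between the two identities. Summing the effects of local changes is the classical perturbation method for Markov processes \cite{Sch68}, and loss systems have been used before to approximate or bound delay systems \cite{THF81,DTW88}. What is new is the matching of the two perturbations.

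The model is described in Section \ref{sec:model}. Section \ref{sec:main} contains the main results, some examples, and a comparison with \cite{GG13}. The proofs are in Section \ref{sec:proof}. In Section \ref{sec:add} we use the pathwise comparison of \cite{Moy} to bound the effect of one more server on the probability of waiting. Section \ref{sec:toward} states what remains open.

\section{The model}
\label{sec:model}

\subsection{Preliminary}
We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. Vectors are compared coordinate-wise after being sorted in increasing order. For two quantities in $[0,\infty]$, $f\asymp_S g$ means that $g/C\le f\le Cg$ for a finite constant $C$ depending only on $S$.

The generic service time $\sigma$ has law $G$, is a.s.\ positive and is integrable. No other assumption is made on $G$. We choose the time unit so that $\E\sigma=1$, hence the arrival rate is $\rho$. We always assume $0<\rho<S$. The {\em residual service time} $R$ has density $\bar G(t)=\P(\sigma>t)$ on $\R_+$, and $R_1,R_2,\dots$ are independent copies of $R$. Put
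\[
\chi(\theta)=1-\E e^{-\theta R}=1-\frac{1-\E e^{-\theta\sigma}}{\theta},\qquad\theta>0.
\]
This function is increasing and concave, and $\chi(0+)=0$. Erlang's loss probability and its usual recursion are
\begin{equation}
\label{eq:erlang}
B(S,\rho)=\frac{\rho^S/S!}{\sum_{j=0}^S\rho^j/j!},\qquad
\frac1{B(S,\rho)}=1+\frac{S}{\rho B(S-1,\rho)}.
\end{equation}

\subsection{Systems of parallel queues}

\subsubsection*{Join the Shortest Workload}
The {\em input} is the Poisson process of arrivals, marked by the service times. The {\em profile} $V_t=(V_t(1),\dots,V_t(S))$ lists the workloads of the servers at time $t$ in increasing order. Positive coordinates decrease at unit rate. At an arrival, the service time is added to the smallest coordinate. We use two classical facts (see \cite{KW55} and \cite[Chapter XII]{Asm03}).
\begin{itemize}
\item[(a)] Two systems fed by the same input and started from ordered profiles remain ordered.
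\item[(b)] From any initial profile, $V_t$ converges in total variation to a unique stationary law.
\end{itemize}
As arrivals are Poisson, $W$ is distributed as $V_t(1)$ under this law.

\subsubsection*{Independent servers}
Let $N_1,\dots,N_S$ be independent stationary renewal processes on $\R$ with intervals of law $G$. Each has intensity $1$, its first positive point is distributed as $R$, and its law is invariant under the reflections $t\mapsto x-t$. Put $N=N_1+\dots+N_S$, and let $A$ be an independent Poisson process of rate $\rho$. Almost surely, no two points of these processes coincide. We write $A(t)=A(0,t]$, and likewise for the other point processes.

\begin{definition}
Let $D_1<D_2<\cdots$ be the positive points of $N$, let $T_1<T_2<\cdots$ be those of $A$, and let $T_0=0$. We set
\[
Z=\sup_{n\ge0}\,\bigl(D_{n+1}-T_n\bigr).
\]
\end{definition}

\subsubsection*{A single server}
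For $b>0$ and $t\in[0,\infty]$, let $w_b(t)$ be the mean workload at time $t$ of an M/G/1 queue of arrival rate $b$ and service law $G$, started empty. We allow $b\ge1$. For $z>0$, let $\eta_b(z)$ be the unique positive root of $\psi_b(\theta)=z$, where
\[
\psi_b(\theta)=\theta-b\bigl(1-\E e^{-\theta\sigma}\bigr)=\theta\bigl(1-b+b\chi(\theta)\bigr).
\]

\section{Main results}
\label{sec:main}
Both results concern the system of Section \ref{sec:model}: Poisson arrivals of rate $\rho\in(0,S)$, and i.i.d.\ positive service times of mean one and arbitrary law $G$.

\begin{theorem}[Waiting time distribution]
\label{thm:tail}
Let $B=B(S,\rho)$ and
\[
\kappa=\frac1{1-(\rho\wedge1)(1-B)}.
\]
Then, for all $x\ge0$,
\begin{equation}
\label{eq:main}
B\,\P(Z>x)\le\P(W>x)\le\kappa B\,\P(Z>x).
\end{equation}
We always have $\kappa\le e\,S!$. Moreover, for any $\beta>0$ there is a constant $C_\beta$ such that $\kappa\le C_\beta\sqrt S$ whenever $\rho\ge S-\beta\sqrt S$.
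\end{theorem}

\begin{theorem}[Mean waiting time]
\label{thm:mean}
Let $k=\max\left(1,\lfloor\rho+1/2\rfloor\right)$ be the positive integer nearest to $\rho$, and set
\[
a=\rho-k+1,\qquad H=R_1\wedge\dots\wedge R_{S-k},
\]
with $H=\infty$ if $k=S$. Then, uniformly in $G$ and $\rho$,
\begin{equation}
\label{eq:mean}
\E W\asymp_S(\rho\wedge1)^{S-1}\,\E\,w_a(H).
\end{equation}
Explicitly,
\begin{equation}
\label{eq:explicit}
\E W\asymp_S
\begin{cases}
(\rho\wedge1)^{S}\,\E\Bigl[H\,\chi\bigl(\eta_a(1/H)\bigr)\Bigr]&\text{if }k<S;\\[1mm]
(\rho\wedge1)^{S}\,\E R/(S-\rho)&\text{if }k=S.
\end{cases}
\end{equation}
\end{theorem}

Observe that $\kappa B=1$ for $\rho\ge1$, whereas $\kappa\to1$ as $\rho\to0$. For two servers $\kappa\le5$, and for three servers $\kappa\le16$. Since \eqref{eq:main} involves no rescaling of $x$, it integrates to
\begin{equation}
\label{eq:phi}
B\,\E\varphi(Z)\le\E\varphi(W)\le\kappa B\,\E\varphi(Z)
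\end{equation}
for every continuous non-decreasing $\varphi$ with $\varphi(0)=0$. All moments are thus covered with the same constants.

Formula \eqref{eq:mean} has a simple reading. The $S-k$ spare servers are simultaneously held by their current customers for a time $H$. During that time $k-1$ servers absorb a load $k-1$, and the last one faces the remaining load $a$. The work that it accumulates gives the order of the mean waiting time.

\subsection{Examples}

\subsubsection{Solvable cases.}
For $S=1$ we have $\kappa B=\rho$, and $Z$ is distributed as the independent sum $R+W$. The upper bound in \eqref{eq:main} is then an equality, namely the Pollaczek--Khinchine formula. For exponential service times, $Z$ is exponential of parameter $S-\rho$, and the ratio $\P(W>x)/\P(Z>x)$ is Erlang's delay probability $B/(1-(\rho/S)(1-B))$.

\subsubsection{Non-integer loads.}
If $a>1$, then $(a-1)t\le w_a(t)\le at$. If $a<1$, then $z\le\eta_a(z)\le z/(1-a)$, and $t\chi(1/t)$ is of the order of $\E[R\wedge t]$. So for non-integer $\rho$, $\E W$ is of the order of
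\[
\E\bigl[R_1\wedge\dots\wedge R_{S-\lfloor\rho\rfloor}\bigr],
\]
with constants depending on $S$ and $\rho$, but not on $G$. The finiteness of this quantity is the known criterion for $\E W<\infty$, see \cite{SWV06,FK12}.

\subsubsection{A blow-up at half capacity.}
Theorem \ref{thm:mean} also describes the approach to an integer load. Take $S=2$, $\rho=1-\varepsilon$ with $0<\varepsilon\le1/2$, and $\bar G(t)$ of order $t^{-\alpha}$ at infinity, where $3/2<\alpha<(1+\sqrt5)/2$. Here the constants may depend on $G$. Near zero, $\chi(\theta)$ is of order $\theta^{\alpha-1}$. Hence for $t\ge1$, $t\chi(\eta_\rho(1/t))$ is of order
\[
t^{1/\alpha}\wedge\bigl(\varepsilon^{1-\alpha}t^{2-\alpha}\bigr).
\]
The integral of this function against $t^{-\alpha}dt$ is dominated by the values of $t$ of order $\varepsilon^{-\alpha/(\alpha-1)}$. Thus, as $\rho\uparrow1$, $\E W$ is of order
\[
(1-\rho)^{-(1+\alpha-\alpha^2)/(\alpha-1)}.
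\]

\subsubsection{Variability.}
Replace $G$ by a law that is larger in the convex order. Then $R$ increases stochastically, since $\P(R>t)=\E(\sigma-t)^+$. The function $w_a$ also increases, since the workload of a single server is convex in the service times. By \eqref{eq:mean}, more variable service times cannot divide $\E W$ by more than a constant depending only on $S$.

\subsection{About Theorems 3 and 4 in \cite{GG13}}
Let $L$ be the stationary number of waiting customers, and let $\Pi$ be a Poisson variable of mean $\rho$. In our setting, these two theorems state that for $n\ge1$,
\begin{equation}
\label{eq:GG}
\P(\Pi\ge S)\sup_{t\ge0}\P\bigl(A(t)-N(t)\ge n\bigr)\le\P(L\ge n)\le\P\Bigl(\sup_{t\ge0}\bigl(A(t)-N(t)\bigr)\ge n\Bigr).
\end{equation}
We make two remarks.

\medskip

(1) The left-hand side of \eqref{eq:GG} looks at one value of $t$ at a time. It loses a factor of order $\sqrt n$ already for M/M/1.

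\medskip

(2) By the distributional form of Little's law \cite{HN71}, $L$ is a mixed Poisson variable of parameter $\rho W$. The same law, applied to the system constructed in Section \ref{subsec:prooftail}, shows that the supremum on the right of \eqref{eq:GG} is mixed Poisson of parameter $\rho Z$. So \eqref{eq:phi} yields
\[
\P(L\ge n)\ge B(S,\rho)\,\P\Bigl(\sup_{t\ge0}\bigl(A(t)-N(t)\bigr)\ge n\Bigr).
\]
The upper bound in \eqref{eq:GG} is therefore tight, up to a factor that depends neither on $n$ nor on $G$.

\section{Proofs}
\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:tail}}
\label{subsec:prooftail}
Fix $x\ge0$. For $u\in\R_+^S$, let $h_t(u)$ be the probability that $V_t(1)>x$ in a JSW system whose initial workloads are the coordinates of $u$. For $r\in\R_+^{S-1}$, define
\[
\delta_t(r)=\E\,h_t(\sigma,r)-h_t(0,r),\qquad\Delta(r)=\int_0^\infty\delta_t(r)\,dt.
\]
By (a), $\delta_t\ge0$. The quantity $\Delta(r)$ is the total effect of giving one extra customer to an idle server, when the other servers have workloads $r$. We write $\mathbf R=(R_1,\dots,R_{S-1})$.

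We first express the effect of a sequence of {\em interventions} on a JSW system.

\begin{lemma}
\label{lemma:intervene}
Let the input on $(0,\infty)$ be a marked Poisson process with respect to a filtration $(\mathcal F_t)$. Let $X$ be an adapted process of profiles that evolves as a JSW system, except at stopping times $0<s_1<s_2<\cdots$. At time $s_j$, once a possible arrival has been allocated, the profile $X_j^-$ is replaced by an $\mathcal F_{s_j}$-measurable profile $X_j^+$. If the number of interventions in $(0,t]$ is integrable, then
\[
\P\bigl(X_t(1)>x\bigr)-\E\,h_t(X_0)=\E\sum_{j:\,s_j\le t}\Bigl(h_{t-s_j}(X_j^+)-h_{t-s_j}(X_j^-)\Bigr).
\]
\end{lemma}

\begin{proof}
Consider the system that starts from $X_0$, receives the same input, and undergoes only the first $j$ interventions. Let $I_j$ be the indicator that its least workload at time $t$ exceeds $x$. Then $\E I_0=\E\,h_t(X_0)$, and
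\[
\ind_{\{X_t(1)>x\}}-I_0=\sum_{j\ge1}\ind_{\{s_j\le t\}}(I_j-I_{j-1}).
\]
On $\{s_j\le t\}$, the strong Markov property of the input gives
\[
\E[I_j\mid\mathcal F_{s_j}]=h_{t-s_j}(X_j^+),\qquad\E[I_{j-1}\mid\mathcal F_{s_j}]=h_{t-s_j}(X_j^-).
\]
The integrability assumption allows us to take expectations term by term.
\end{proof}

Our first application removes customers.

\begin{proposition}
\label{pro:loss}
We have $\P(W>x)=\rho B(S-1,\rho)\,\E\,\Delta(\mathbf R)$.
\end{proposition}

\begin{proof}
Let $X$ consist of a stationary Erlang loss system with $S-1$ servers, together with one idle server. By the Erlang--Sevast'yanov theorem \cite{Sev57}, the $S-1$ servers are all busy with probability $B(S-1,\rho)$, and given this event their remaining service times are i.i.d.\ copies of $R$.

The process $X$ is a JSW system with interventions. Whenever an arrival finds $S-1$ busy servers with workloads $r$, the profile $(\sigma,r)$ is replaced by $(0,r)$. Since $X_t(1)=0$, Lemma \ref{lemma:intervene} and the compensation formula for the input give
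\[
\E\,h_t(X_0)=\rho B(S-1,\rho)\int_0^t\E\,\delta_{t-s}(\mathbf R)\,ds.
\]
Let $t\to\infty$. The left-hand side tends to $\P(W>x)$ by (b). The integral tends to $\E\,\Delta(\mathbf R)$ by monotone convergence.
\end{proof}

Our second application adds customers. Define
\[
Q(t)=\sup_{s\le t}\bigl(A(s,t]-N(s,t]\bigr),\qquad t\in\R.
\]
As $\rho<S$, this stationary process is a.s.\ finite. It increases by one at the points of $A$. At the points of $N$ it decreases by one, unless it is zero, in which case we call the point {\em wasted}.

We regard $Q$ as the number of waiting customers in the following {\em saturated system}. At each point of $N_i$, server $i$ starts a service that lasts until the next point of $N_i$. This service goes to the oldest waiting customer, or to a dummy customer if the point is wasted. The customers waiting at time $t$ will use the first $Q(t)$ points of $N$ after $t$. The workload of server $i$ at time $t$ is the time until its first point after $t$ that is not among those. Let $X_t$ be the resulting profile. The process $X$ is stationary.

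\begin{lemma}
\label{lemma:saturated}
The variable $X_0(1)$ is distributed as $Z$. Moreover, $X$ satisfies the assumptions of Lemma \ref{lemma:intervene}, the interventions taking place at the wasted points. At such a point $s$, the profile $(0,r_s)$ is replaced by $(\sigma',r_s)$. Here $r_s$ lists the times until the next points of the $S-1$ other renewal processes, and $\sigma'$ has law $G$ and is independent of $(s,r_s)$.
\end{lemma}

\begin{proof}
We have $X_0(1)>x$ if and only if $N(0,x]\le Q(0)$, that is, if and only if $N(-s,x]\le A(-s,0]$ for some $s\ge0$. Let $-T'_n$ be the $n$-th last point of $A$ before $0$, and let $T'_0=0$. Almost surely, the last condition amounts to
\[
N[-T'_n,x]\le n\quad\text{for some }n\ge0.
\]
Reflect $N$ by $t\mapsto x-t$. This shows that the event has the same probability as $\{D_{n+1}>T_n+x\text{ for some }n\ge0\}=\{Z>x\}$. As $x$ is arbitrary, the first claim follows.

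An arriving customer is given the first point of $N$ that is not yet reserved. Hence the smallest workload increases by the renewal interval that starts at this point, which is the service time of the customer. A workload reaches zero exactly at a wasted point, and it is then reset to the next interval of the same server. No customer is waiting at that moment, so the other workloads are given by $r_s$.

It remains to check the independence properties. Let $\mathcal G$ be generated by the restrictions of $A,N_1,\dots,N_S$ to $(-\infty,0]$ and by the first positive point of each $N_i$. Then $Q(0)$ is $\mathcal G$-measurable, and the later renewal intervals are i.i.d.\ and independent of $\mathcal G$ and $A$. We uncover them one at a time: first the service times of the $Q(0)$ waiting customers in order of arrival, and then one interval at each arrival and at each wasted point. The moment at which the next interval is uncovered, and the server that supplies it, are determined by $\mathcal G$, the arrival times and the intervals already uncovered. So each new interval has law $G$ and is independent of $\mathcal G$, of $A$ and of the previous ones. It suffices to let $\mathcal F_t$ be generated by $\mathcal G$, the arrivals up to $t$ and the intervals uncovered up to $t$. Finally, the number of interventions in $(0,t]$ is at most $N(t)$, which is integrable.
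\end{proof}

\begin{proposition}
\label{pro:saturated}
There is a measurable function $p$ on $\R_+^{S-1}$, with values in $[(1-\rho)^+,1]$, such that
\[
\P(Z>x)-\P(W>x)=S\,\E\bigl[p(\mathbf R)\Delta(\mathbf R)\bigr].
\]
\end{proposition}

\begin{proof}
Let $\P^0$ be the Palm probability of $N_1$. Under $\P^0$, the processes $A,N_2,\dots,N_S$ keep their joint law and are independent of $N_1$. In particular, the vector $r_0$ of the first positive points of $N_2,\dots,N_S$ is distributed as $\mathbf R$. Lemmas \ref{lemma:intervene} and \ref{lemma:saturated}, Campbell's formula (see \cite{BB03}) and the symmetry between the servers give
\begin{align*}
\P(Z>x)-\E\,h_t(X_0)&=\E\sum_{s\in(0,t]\text{ wasted}}\delta_{t-s}(r_s)\\
&=S\int_0^t\E^0\bigl[\ind_{\{Q(0-)=0\}}\,\delta_{t-s}(r_0)\bigr]ds.
\end{align*}
Letting $t\to\infty$ as before, we obtain the identity with
\[
p(r)=\P^0\bigl(Q(0-)=0\mid r_0=r\bigr).
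\]

Suppose now that $\rho<1$, and define $Q_1$ as $Q$, with $N_1$ in place of $N$. Then $Q\le Q_1$, and $Q_1$ is independent of $r_0$ under $\P^0$. The process $Q_1$ is finite and stationary, so its upward and downward jumps have the same rate. This reads $\rho=\P^0(Q_1(0-)>0)$. Therefore $p\ge\P^0(Q_1(0-)=0)=1-\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
By Proposition \ref{pro:loss} and \eqref{eq:erlang},
\[
S\,\E\,\Delta(\mathbf R)=\frac{1-B}{B}\,\P(W>x).
\]
Since $\Delta\ge0$, Proposition \ref{pro:saturated} then yields
\[
(1-\rho)^+\,\frac{1-B}{B}\,\P(W>x)\le\P(Z>x)-\P(W>x)\le\frac{1-B}{B}\,\P(W>x),
\]
which is \eqref{eq:main}.

Both $B$ and $\rho(1-B)$ increase with $\rho$, the latter being the mean of a Poisson variable conditioned to be at most $S$. So $\kappa$ is largest at $\rho=1$, where it equals $\sum_{j\le S}S!/j!\le e\,S!$. Finally, let $\rho\ge S-\beta\sqrt S$. If $S\ge4\beta^2$, then $S/\rho\le e^{2\beta/\sqrt S}$, and
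\[
\kappa\le\frac1B=\sum_{j=0}^S\frac{S!}{(S-j)!\,\rho^j}\le\sum_{j\ge0}\exp\Bigl(\frac{2\beta j}{\sqrt S}-\frac{j(j-1)}{2S}\Bigr)\le C_\beta\sqrt S.
\]
The finitely many remaining values of $S$ are covered by the bound $e\,S!$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}
We begin with the single server. Denote by $A_b$ a Poisson process of rate $b$, independent of $N_1$.

\begin{lemma}
\label{lemma:single}
Let $b>0$ and $0<t<\infty$.
\begin{itemize}
\item[(i)] We have $w_b(t)=\E\sup_{0\le s\le t}\bigl(A_b(s)-N_1(s)\bigr)$. In particular, $w_b(t)$ is non-decreasing in $b$ and $t$, subadditive in $t$, and at most $bt$.
\item[(ii)] We have $e^{-1}w_b(t)\le b\,t\,\chi\bigl(\eta_b(1/t)\bigr)\le2w_b(t)$.
\item[(iii)] With $k$ and $a$ as in Theorem \ref{thm:mean}, $w_{\rho/k}(t)\le4ek\,w_a(t)$.
\end{itemize}
Assertions (i) and (iii) extend to $t=\infty$ by monotone convergence.
\end{lemma}

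\begin{proof}
(i) Fix $z>0$ and put $\eta=\eta_b(z)$ and $g=\E e^{-\eta\sigma}$, so that $\eta=z+b(1-g)$. Recall that a busy period of the M/G/1 queue that starts with an amount $y$ of work has Laplace transform $e^{-\eta y}$ at $z$. This also holds when the busy period may be infinite.

We have $w_b(t)=(b-1)t+I(t)$, where $I(t)$ is the mean idle time up to $t$. Summing over the successive idle periods,
\[
\int_0^\infty e^{-zt}\,dI(t)=\frac1{b+z}\sum_{j\ge0}\Bigl(\frac{bg}{b+z}\Bigr)^j=\frac1\eta.
\]
By reflection, the supremum in (i) is distributed as the number of waiting customers at time $t$ in a saturated system with one server, started with nobody waiting. Its mean is $(b-1)t+J(t)$, where $J(t)$ is the mean number of wasted points in $(0,t]$. The first wasted point ends a busy period started by $R$, and the next ones are separated by independent busy periods started by $\sigma$. Hence
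\[
\int_0^\infty e^{-zt}\,dJ(t)=\frac{\E e^{-\eta R}}{1-g}=\frac1\eta,
\]
and so $I=J$. Subadditivity follows because $A_b-N_1$ has stationary increments. The other properties are immediate.

(ii) Let $\xi$ be a standard exponential variable, and take $z=1/t$. The above computation gives
\[
\E\,w_b(t\xi)=(b-1)t+1/\eta=b\,t\,\chi(\eta).
\]
We conclude from $\ind_{\{\xi\ge1\}}w_b(t)\le w_b(t\xi)\le(1+\xi)w_b(t)$.

(iii) Put $b=\rho/k$. If $k=1$ or $\rho\ge k$, then $b\le a$ and we use (i). Otherwise, $a=1-\varepsilon$ and $b=1-\varepsilon/k$ with $0<\varepsilon\le1/2$. Then $a\le b\le2a$ and
\[
\psi_b(k\theta)=\theta\bigl(\varepsilon+kb\chi(k\theta)\bigr)\ge\psi_a(\theta).
\]
Thus $\eta_b\le k\eta_a$, and $b\chi(\eta_b)\le2k\,a\chi(\eta_a)$ by the concavity of $\chi$. It remains to apply (ii) on both sides.
\end{proof}

We next estimate the mean queue of the saturated system. By reflection, $Q(0)$ is distributed as
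\[
Q^*=\sup_{s\ge0}\bigl(A(s)-N(s)\bigr).
\]

\begin{proposition}
\label{pro:mean}
We have $\E\,w_a(H)\le\E Q^*\le C\,\E\,w_a(H)$, where $C$ depends only on $S$.
\end{proposition}

\begin{proof}
Put $m=S-k$. Below, $C$ denotes various constants depending only on $S$. By the definition of $k$, we have $\rho<k+1/2$, and $a\ge1/2$ unless $k=1$. In all cases, $\rho\le2ka$.

\medskip

{\em Lower bound.} Realize $H$ as the first positive point of $N_{k+1}+\dots+N_S$. Split $A$ into independent Poisson processes $A_a$ and $A'$, of rates $a$ and $k-1$. Then
\[
Q^*\ge\sup_{s<H}\Bigl(A_a(s)-N_1(s)+\Bigl[A'(s)-\sum_{i=2}^kN_i(s)\Bigr]\Bigr).
\]
The process in brackets is centered and independent of $(H,A_a,N_1)$. The conditional Jensen inequality and Lemma \ref{lemma:single}(i) give $\E Q^*\ge\E\,w_a(H)$.

\medskip

{\em Upper bound.} Split $A$ into $k$ independent processes of rate $\rho/k$. By Lemma \ref{lemma:single}, for any set $I$ of $k$ servers and any $t\in[0,\infty]$,
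\begin{equation}
\label{eq:kservers}
\E\sup_{s\le t}\Bigl(A(s)-\sum_{i\in I}N_i(s)\Bigr)\le k\,w_{\rho/k}(t)\le4ek^2\,w_a(t).
\end{equation}
This settles the case $m=0$, so we assume $m\ge1$.

Let $b=(k+7/8)/(k+1)<1$ and $K=8k+7$. Let $t_{i,0}<t_{i,1}<\cdots$ be the positive points of $N_i$, and define the {\em lag} of server $i$ by
\[
Y_i=\sup_{j\ge0}\,(t_{i,j}-j/b).
\]
The lags are i.i.d.\ and a.s.\ finite. If $N_i(s)=j$, then $s<t_{i,j}\le Y_i+j/b$. Hence $N_i(s)\ge b(s-Y_i)$ for all $s\ge0$. Let $Y_*$ be the $(k+1)$-th smallest lag. For $s\ge KY_*$, the $k+1$ servers of smallest lags already ensure that
\[
N(s)\ge(k+1)\,b\,(1-1/K)\,s=(k+3/4)\,s.
\]
For a set $J$ of $m$ servers, put $Y_J=\min_{i\in J}Y_i$. We have $Y_*=Y_J$ when $J$ consists of the $m$ servers of largest lags. Therefore
\[
Q^*\le\sup_{s\ge0}\bigl(A(s)-(k+3/4)s\bigr)+\sum_{|J|=m}\ \sup_{s\le KY_J}\Bigl(A(s)-\sum_{i\notin J}N_i(s)\Bigr).
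\]
By the Pollaczek--Khinchine formula, the first term has mean
\[
\frac{\rho}{2(k+3/4-\rho)}\le2\rho\le4ka.
\]
For fixed $J$, the variable $Y_J$ is independent of $A$ and of $(N_i)_{i\notin J}$. So \eqref{eq:kservers} and the subadditivity of $w_a$ give
\begin{equation}
\label{eq:lags}
\E Q^*\le Ca+C\,\E\,w_a(Y_1\wedge\dots\wedge Y_m).
\end{equation}

We now compare the lags with residual service times. Let $b'=(1+b)/2$. For each $i\le m$, let $\tau_{i,0}=0$ and let $\tau_{i,1}<\tau_{i,2}<\cdots$ be the points of a new independent Poisson process of rate $b'$ on $\R_+$. Then $Y_i\le Z_i+\Lambda_i$, where
\[
Z_i=\sup_{j\ge0}\,(t_{i,j}-\tau_{i,j}),\qquad\Lambda_i=\sup_{j\ge0}\,(\tau_{i,j}-j/b).
\]
As $b'>b$, the mean of $\Lambda_i$ is finite, and it depends only on $k$. The variable $Z_i$ is the independent sum of $t_{i,0}$ and of a stationary M/G/1 waiting time at load $b'<1$. By the Pollaczek--Khinchine formula, the independent variables $Z_i$ can thus be represented in law as
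\[
Z_i=\sum_{\ell=1}^{\nu_i}R_{i,\ell},
\]
where the $R_{i,\ell}$ are copies of $R$, the $\nu_i\ge1$ are geometric of mean $1/(1-b')$, and all these variables are independent. Repeated use of the inequality $(u+v)\wedge y\le u\wedge y+v\wedge y$, valid on $\R_+$, shows that
\[
Z_1\wedge\dots\wedge Z_m\le\sum_{\ell_1\le\nu_1}\cdots\sum_{\ell_m\le\nu_m}R_{1,\ell_1}\wedge\dots\wedge R_{m,\ell_m}.
\]
Each summand is distributed as $H$. Since $w_a$ is non-decreasing and subadditive, and $w_a(t)\le at$, we get
\begin{equation}
\label{eq:geom}
\E\,w_a(Y_1\wedge\dots\wedge Y_m)\le(1-b')^{-m}\,\E\,w_a(H)+a\,m\,\E\Lambda_1.
\end{equation}

Last, the density of $R$ is at most $1$, so $\P(R>1/2)\ge1/2$. By Lemma \ref{lemma:single}(i),
\[
w_a(1/2)\ge\P\bigl(N_1(1/2)=0\bigr)\,\E A_a(1/2)\ge a/4.
\]
Hence $a\le2^{m+2}\,\E\,w_a(H)$. Together with \eqref{eq:lags} and \eqref{eq:geom}, this concludes the proof.
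\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Arrivals are Poisson, so by Lemma \ref{lemma:saturated} the waiting time of a customer in the saturated system is distributed as $Z$. Little's formula gives $\E Q^*=\rho\,\E Z$, both sides being possibly infinite. Moreover,
\[
\frac{(\rho\wedge1)^S}{e\,S!}\le B(S,\rho)\le(\rho\wedge1)^S\quad\text{and}\quad\rho\asymp_S\rho\wedge1.
\]
From \eqref{eq:phi} we deduce that $\E W\asymp_S(\rho\wedge1)^{S-1}\E Q^*$, and \eqref{eq:mean} follows from Proposition \ref{pro:mean}.

To get \eqref{eq:explicit}, observe that $1/2\le a/(\rho\wedge1)\le3/2$. If $k<S$, we apply Lemma \ref{lemma:single}(ii). If $k=S$, then $1-a=S-\rho>0$ and $w_a(\infty)=a\,\E R/(1-a)$.
\end{proof}

\section{Adding a server}
\label{sec:add}
The parameters $k$ and $a$ of Theorem \ref{thm:mean} do not depend on $S$. For $\rho\ge1$, the effect of one more server on the mean waiting time is thus, up to constants, to replace $H$ by its minimum with one more residual service time. For the probability of waiting, the pathwise comparison of \cite{Moy} leads to a bound with an explicit constant. In this section, a superscript indicates the number of servers.

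\begin{theorem}
\label{thm:add}
For Poisson arrivals, any service law of mean one and $\rho<S-1$,
\[
\P\bigl(W^S>0\bigr)\le\frac\rho S\,\P\bigl(W^{S-1}>0\bigr).
\]
Consequently, for all $\rho<S$,
\begin{equation}
\label{eq:product}
\P\bigl(W^S>0\bigr)\le\prod_{j=\lfloor\rho\rfloor+1}^{S}\frac\rho j.
\end{equation}
\end{theorem}

\begin{proof}
Construct both stationary systems on the same two-sided input, as limits of systems started empty in the remote past. By Theorems 2 and 3 of \cite{Moy}, at all times $t$,
\begin{equation}
\label{eq:moyal}
V^S_t(i+1)\le V^{S-1}_t(i),\qquad1\le i\le S-1.
\end{equation}

Single out a customer $c$ of the larger system. We claim that from the arrival of $c$ on, the profile of the $S-1$ servers that $c$ does not join is at most the profile of the smaller system {\em fed by the input without $c$}. This holds at the arrival of $c$, by \eqref{eq:moyal}. A later customer either joins the least loaded of these $S-1$ servers or leaves them untouched, and in both cases the order is preserved by (a). In particular, if $c$ is in service at time $0$ and $V^S_0(1)>0$, then the event $F=\{V_0^{S-1}(1)>0\}$ occurs for the input without $c$.

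In the larger system, a customer arriving at time $t$ starts service at time $\gamma(t)=t+V^S_{t-}(1)$, which is non-decreasing in $t$. Put
\[
M=\rho\int_{-\infty}^0\ind_{\{\gamma(t)\le0\}}\,\bar G\bigl(-\gamma(t)\bigr)\,dt.
\]
By Mecke's formula \cite[Theorem 4.1]{LP17}, $\E M$ is the mean number of customers in service at time $0$, that is, $\E M=\rho$. When $V_0^S(1)>0$, exactly $S$ customers are in service. Summing over them, the claim and Mecke's formula give
\[
S\,\P\bigl(W^S>0\bigr)\le\E[M\ind_F].
\]
Outside $F$, we have $V^S_0(1)=0$ by \eqref{eq:moyal}. Then $t\le\gamma(t)\le0$ for all $t\le0$, so that $M\ge\rho\int_0^\infty\bar G(s)\,ds=\rho$. Hence
\[
\E[M\ind_F]=\rho-\E[M\ind_{F^c}]\le\rho\,\P(F),
\]
which proves the first assertion. For $S=\lfloor\rho\rfloor+1$, \eqref{eq:product} holds because the mean number of busy servers is $\rho$. The general case follows by induction.
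\end{proof}

\section{Toward sharp constants for many servers}
\label{sec:toward}
The two constants of Theorem \ref{thm:tail} are close in light traffic, and they differ by a factor $O(\sqrt S)$ under square-root staffing. They are far apart when $\rho\ge1$ and $S$ is much larger than $\rho$. The reason is that we then only use $p\ge0$ in Proposition \ref{pro:saturated}. A better pointwise bound cannot be expected, as wasted points are rare when most servers are held by long services.

We ask whether $\kappa B$ can be replaced in \eqref{eq:main} by the product in \eqref{eq:product}. Since $Z>0$ a.s., Theorem \ref{thm:add} gives a positive answer at $x=0$. A positive answer for all $x$ would determine the tail of $W$ within a factor $O(1+\sqrt\rho)$, for all $S$, all loads and all service distributions. We have not been able to prove it.

A second question concerns renewal arrivals. The upper bound of \cite{GG13} still holds in that case, but Proposition \ref{pro:loss} relies on the insensitivity of the loss system, and hence on the Poisson assumption.

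\end{document}
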